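# Sharper Sample Complexity of Algorithm Selection Using ReLU Networks, with Applications to Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many sample instances are needed to train a neural network that sets the parameters of an algorithm. Consider a ReLU network with $L$ hidden layers, $U$ hidden neurons, $W$ weights and $\ell$ outputs. For piecewise polynomial scores of complexity $(\Gamma,\gamma,\lambda)$, Cheng, Khalife, Fiedorowicz and Basu bounded the pseudo-dimension by $O(LW\log(U+\ell)+W\log(\Gamma\gamma(\lambda+1)))$. We strengthen this theorem in two ways. First, the algorithm may consult the network on $Q$ inputs, at an additive cost of $O(W\log Q)$ that does not involve the depth. Second, the leading term is replaced by a finer one, which is $O(LW\log(2U/L))$ whenever $W\ge U^2$. Both improvements follow from a new bound on the number of activation patterns of a ReLU network. We prove lower bounds that match up to constant factors for a wide range of architectures. For branch-and-cut, we remove a factor of $L$ from the horizon-dependent term in Cheng and Basu's bound for neural policies. In the matching range we also determine the pseudo-dimension of neural Chvátal–Gomory cut generation.

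## 1 Background and motivation

In data-driven algorithm design, the parameters of an algorithm are tuned on sample instances so that its expected score is small [GR17, BDD+21]. Cheng, Khalife, Fiedorowicz and Basu [CKFB24] let a neural network choose the parameters separately for each instance. They assume that, on every instance, the score is a polynomial of degree at most $\lambda$ on each region cut out by $\Gamma$ polynomials of degree at most $\gamma$. For ReLU networks, their Theorem 2.6 bounds the pseudo-dimension, and hence the sample complexity, by
$$O\big(LW\log(U+\ell)+W\log(\Gamma\gamma(\lambda+1))\big).\tag{1}$$

We ask which quantities in such a bound really have to be multiplied by the depth. The answer has two parts.

1. **The number of calls to the network does not.** Bound (1) concerns one evaluation per instance, whereas a solver may consult the network at every step. If $Q$ different inputs can arise on one instance, the proof of (1) gives an extra term $LW\log Q$. Here $Q$ is typically exponential in the length of the run. We show that the correct term is $W\log Q$.

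2. **Often only the logarithm of the average width does.** Already for $Q=1$, we replace $LW\log(U+\ell)$ by $LW\log(2U/L)+W\log\ell$ when the weights between hidden layers are a small enough share of all weights. This is the natural situation when the input is a whole constraint matrix.

### 1.1 Applications in branch-and-cut methods

The following results on learning for branch-and-cut are closest to ours.

1. Balcan, Prasad, Sandholm and Vitercik [BPSV21] showed that the tree size is piecewise constant in the multipliers of a Chvátal–Gomory (CG) cut. For $m$ constraints and data of magnitude $M$, this gives the bound $O(LW\log(U+m)+W\log M)$ for one network-generated cut at the root [CKFB24].

2. Khalife and Lodi [KL25] gave the sample complexity lower bound $\Omega(\overline WL\log(\overline W/L)/\epsilon)$ for that problem. The count $\overline W$ omits most weights of the first layer, and the bound does not depend on $M$.

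3. Cheng and Basu [CB25, Section 3.1] analyzed policies that act throughout the tree. For $K$ decisions, each among $\rho$ candidates scored by a ReLU network, their bound is $O(LWK\log\rho+LW\log U)$.

**Our approach and results.** We improve the last bound to $O(WK\log\rho+LW\log U)$. Thus the horizon costs no more for a deep policy than it does in the bound of [CB25] for linear policies. For the regular architectures of width $w$ defined in Section 2.2, the exact worst-case order is $LW\log w+WK\log\rho$. For CG cuts at the root it is $LW\log w+W\log M$.

The upper bounds rest on one observation. An activation pattern on any number of inputs can be identified from at most $W$ tight constraints and a short index. These constraints involve at most $W$ inputs, and they are determined by the pattern on those inputs. So the layer-by-layer count, which is where the factor $L$ comes from, only has to be made on $W$ inputs.

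**Comparison with prior work on the capacity of networks.** Two bounds were available for the number of activation patterns on $N$ inputs. The table compares them with a simplified form of ours.

| Method | Logarithm of the number of patterns |
|---|---|
| Layer-by-layer partition [BMM98, BHLM19] | $O(LW\log(2UN/W))$ |
| Enumeration of activation states [GJ95, BHLM19] | $O(WU+W\log(N/W))$ |
| Theorem 2.5 | $O(LW\log(2U)+W\log(N/W))$ |

For scalar ReLU networks, Bartlett, Harvey, Liaw and Mehrabian [BHLM19] proved the VC-dimension bounds $O(\bar LW\log U)$ and $O(WU)$, and gave examples with dimension $\Omega(LW\log(W/L))$. Their effective depth $\bar L$ weights each layer by the number of parameters up to it, and we adopt this weighting. Sakurai [S98] states the bound $O(LW(L\log\delta+\log(\delta U/L)))$ for piecewise polynomial activations of degree $\delta$. We read it as a statement about $\delta\ge2$, since for ReLU the corresponding gap is left open in [BHLM19].

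Several of our tools are classical.

- Counting cells through at most $W$ tight constraints goes back to Warren [W68], and Karpinski and Macintyre [KM97] applied it to networks. What we add is the recursive count of the possible tight sets, and the use of the degree in each layer separately.
- Our lower bounds use bit extraction [BMM98, BHLM19], sawtooth functions [T16], and the storage of quadratically many numbers between two layers [YSJ19].
- Lower bounds in terms of degrees and numbers of pieces are known for tuning a single parameter vector without a network [LNN26, NN26].

The limitations of our results are discussed in Section 4.

## 2 Formal statement of results

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. We set $\operatorname{sgn}(x)=1$ for $x\ge0$ and $\operatorname{sgn}(x)=0$ otherwise. Also, $\operatorname{ReLU}(x)=\max\{x,0\}$ and $\operatorname{CReLU}(x)=\min\{\operatorname{ReLU}(x),1\}$. All three act coordinatewise on vectors.

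### 2.1 Preliminaries

#### 2.1.1 Background from learning theory

**Definition 2.1 (Pseudo-dimension).** A class $\mathcal F$ of real functions on $\mathcal I$ *shatters* $I_1,\dots,I_t$ if, for some thresholds $r_1,\dots,r_t$, the vectors $(\operatorname{sgn}(f(I_j)-r_j))_{j\in[t]}$ with $f\in\mathcal F$ exhaust $\{0,1\}^t$. The supremum of such $t$ is $\operatorname{Pdim}(\mathcal F)$.

The *sample complexity* is the least number of i.i.d. instances from which some rule, for every distribution, selects with probability $1-\delta$ a member of $\mathcal F$ whose expectation is within $\epsilon$ of the infimum. We use two standard facts.

- For functions into $[0,B]$, the sample complexity is $O(B^2\epsilon^{-2}(\operatorname{Pdim}(\mathcal F)+\log(1/\delta)))$ [LLS01].
- Agnostic learning of a binary class of VC-dimension $v$ needs $\Omega(v/\epsilon^2)$ labeled examples when $\epsilon,\delta<1/64$ [AB99, Theorem 5.2].

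#### 2.1.2 Neural networks

**Definition 2.2 (ReLU networks).** A network with architecture $[d=w_0,w_1,\dots,w_L,\ell]$ computes
$$\operatorname{Net}(\cdot,\theta)=T_{L+1}\circ\operatorname{ReLU}\circ T_L\circ\cdots\circ\operatorname{ReLU}\circ T_1 .$$
The maps $T_i:\mathbb R^{w_{i-1}}\to\mathbb R^{w_i}$ for $i\le L$ are affine, and $T_{L+1}:\mathbb R^{w_L}\to\mathbb R^\ell$ is linear. The vector $\theta\in\mathbb R^W$ lists their coefficients. We put
$$s_i=(w_{i-1}+1)w_i,\qquad W_i=s_1+\dots+s_i,\qquad U=w_1+\dots+w_L,$$
so that $W=W_L+\ell w_L$.

Given $N$ inputs, the *activation pattern to depth $i$* of $\theta$ lists the signs of the preactivations of all neurons in layers $1,\dots,i$ on all these inputs. Let $\Pi_i(N)$ be the largest number of such patterns, over all choices of $N$ inputs. It is nondecreasing in $N$, and $\Pi_0=1$.

The entropy of the distribution of weights over the first $i$ layers is
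$$H_i=\sum_{j\le i}\frac{s_j}{W_i}\log\frac{W_i}{s_j}\in[0,\log i].$$
Depth enters our upper and lower bounds through
$$D=\sum_{i=1}^LW_i\min\{w_i,\ \log(2w_i)+H_i\},\qquad D^-=\sum_{i=2}^LW_{i-1}\log w_i .$$
By Lemma A.1, $D\le\min\{LW_L\log(2U),\,W_LU\}$ for every architecture.

### 2.2 Our results

Let $\mathcal P\subset\mathbb R^\ell$ be a product of compact intervals. As in [CKFB24], the parameter $\varphi_\theta(x)\in\mathcal P$ is obtained by rescaling each coordinate of $\operatorname{CReLU}(\operatorname{Net}(x,\theta))$ affinely from $[0,1]$ to its interval.

**Definition 2.3.** Let $Q,\Gamma,\gamma\ge1$ and $\lambda\ge0$ be integers. A *problem of type $(Q,\Gamma,\gamma,\lambda)$* consists of a set $\mathcal I$ of instances, encoders $\operatorname{Enc}_1,\dots,\operatorname{Enc}_Q:\mathcal I\to\mathbb R^d$, and a score $S:\mathcal I\times\mathcal P^Q\to[0,B]$. For each $I$, there must be at most $\Gamma$ polynomials of degree at most $\gamma$ such that $S(I,\cdot)$ is a polynomial of degree at most $\lambda$ on each set where their signs are fixed. The associated class is
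$$\mathcal F^S=\big\{I\mapsto S\big(I,\varphi_\theta(\operatorname{Enc}_1(I)),\dots,\varphi_\theta(\operatorname{Enc}_Q(I))\big):\theta\in\mathbb R^W\big\}.$$

The case $Q=1$ is the setting of (1). An algorithm that calls the network adaptively is modeled by listing every input it might submit on $I$.

**Theorem 2.4 (Main theorem).** For every architecture and every problem of type $(Q,\Gamma,\gamma,\lambda)$,
$$\operatorname{Pdim}(\mathcal F^S)\le12D+8W\log\big(2^{14}U^4\ell Q\Gamma\gamma(\lambda+1)\big).$$
In particular, $\operatorname{Pdim}(\mathcal F^S)=O\big(LW\log(2U)+W\log(\ell Q\Gamma\gamma(\lambda+1))\big)$.

The theorem follows from a bound on activation patterns in which the exponent of $N$ is $W$ rather than $LW$.

**Theorem 2.5.** For every architecture and every $N\ge W$,
$$\Pi_L(N)\le2^{6D}\left(\frac{2^{11}U^4N}{W}\right)^W .$$

Let $V=s_2+\dots+s_L$ be the number of weights between hidden layers.

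**Corollary 2.6.** If $W\ge\min\{U^2,V\log L\}$, then
$$\operatorname{Pdim}(\mathcal F^S)=O\big(LW\log(2U/L)+W\log(\ell Q\Gamma\gamma(\lambda+1))\big).$$

This improves on [BHLM19] even for the VC-dimension of a scalar network. Take all widths equal to $w=\lceil\log L\rceil$ and $d\ge wL\log L$. Then (1) and both bounds of [BHLM19] are of order $LW\log L$, while Corollary 2.6 gives $LW\log\log L$. The next theorem shows that the latter is optimal.

**Theorem 2.7.** Fix any architecture with $d\ge5$ and $w_1,\dots,w_L\ge40$, and any type $(Q,\Gamma,\gamma,\lambda)$. There is a problem of this type with
$$\operatorname{Pdim}(\mathcal F^S)=\Omega\big(D^-+W_L\log(2\ell Q\Gamma\gamma(\lambda+1))\big).$$
If $\lambda=0$, $\epsilon<B/64$ and $\delta<1/64$, its sample complexity is at least a constant times $B^2/\epsilon^2$ times the same quantity.

Fix a constant $c>0$. Call an architecture $[d,w,\dots,w,\ell]$ *regular* if $L\ge3$, $w\ge40$, $d\ge\max\{5,\ell\}$, and
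$$d\ge wL\log L\quad\text{or}\quad w\ge L^c\quad\text{or}\quad w\le1/c.\tag{2}$$
In statements about regular architectures, constants may depend on $c$.

**Corollary 2.8.** For every regular architecture, the largest pseudo-dimension of a problem of type $(Q,\Gamma,\gamma,\lambda)$ is
$$\Theta\big(LW\log w+W\log(\ell Q\Gamma\gamma(\lambda+1))\big).$$
For $\lambda=0$, $\epsilon<B/64$ and $\delta=1/100$, the largest sample complexity is of order $B^2/\epsilon^2$ times this quantity. Condition (2) can be dropped when $Q\Gamma\ge L^L$.

## 3 Application to branch-and-cut

### 3.1 Preliminaries

An integer linear program (ILP) has the form $\max\{\mathbf c^{\mathsf T}z:Az\le b,\ z\in\mathbb Z^n_{\ge0}\}$, with $A\in\mathbb Q^{m\times n}$ and $b\in\mathbb Q^m$. A multiplier $u\in[0,1]^m$ defines the CG cut $\lfloor u^{\mathsf T}A\rfloor z\le\lfloor u^{\mathsf T}b\rfloor$.

Let $f_{\rm CG}(I,u)$ be the number of nodes in the branch-and-bound tree after this cut is added at the root, truncated at some $B\ge3$. The search branches on fractional variables according to fixed deterministic rules, without presolve or further cuts. The *stacking encoder* lists all $d=mn+m+n$ entries of $(A,b,\mathbf c)$.

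### 3.2 Learnability of parameterized CG cuts

Let $\mathcal I$ consist of all such ILPs with $\sum_{i,j}|A_{ij}|\le M$ and $\sum_i|b_i|\le M$, where $M\ge\max\{m,n,5\}$ is an integer.

**Proposition 3.1.** For every encoder and every architecture with $\ell=m$,
$$\operatorname{Pdim}(\mathcal F^{f_{\rm CG}})=O(D+W\log(UM)).$$
For the stacking encoder, $m(n-1)\ge5$, and every regular architecture,
$$\operatorname{Pdim}(\mathcal F^{f_{\rm CG}})=\Theta(LW\log w+W\log M).$$

So both terms are attained by actual tree sizes, with all $W$ weights counted.

### 3.3 Learnability of policies across the tree

We use the model of [CB25]. A run has at most $K$ rounds. In each round, at most one decision of each of $\kappa$ types is made, in a fixed order. Node, cut and branching variable selection are three such types.

A decision of type $k$ has at most $\rho_k$ available actions, where $\rho_k\ge2$. A scalar ReLU network, one for each type, scores fixed features of each state–action pair. An action of highest score is taken, with ties broken in a fixed order. The states and the total cost are functions of the instance and the actions taken.

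Let $\mathcal V$ be the resulting class of cost functions. A superscript $(k)$ refers to the $k$-th network.

**Proposition 3.2.** In this model,
$$\operatorname{Pdim}(\mathcal V)=O\Big(\sum_k\big(D^{(k)}+W^{(k)}\log(2U^{(k)})\big)+K\Big(\sum_kW^{(k)}\Big)\sum_k\log\rho_k\Big).$$
For $\kappa=1$, $\rho_1=\rho$ and a regular architecture, the largest value over all such processes is $\Theta(LW\log w+WK\log\rho)$.

In [CB25], the coefficient of $K\sum_k\log\rho_k$ is $\sum_kL^{(k)}W^{(k)}$.

## 4 Discussions and open questions

Our bounds do not match for every architecture. For constant-width architectures, a gap remains when the input is small, the width is unbounded but $L^{o(1)}$, and the score is simple. This is what is left of the gap in [BHLM19]. It would be closed by removing $H_i$ from the definition of $D$, which we have not been able to do.

Proposition 3.1 determines a pseudo-dimension. We do not claim a matching lower bound against every learning rule for CG cuts, because our reduction to classification uses distinct instances with the same encoding. The lower bound in Proposition 3.2 concerns the abstract decision model, and the features used by a particular solver might allow fewer samples. Finally, we have not revisited the theorem of [CKFB24] on linear threshold networks.

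## A Auxiliary lemmas

**Lemma A.1.** We have $D\le W_LU$, $D\le LW_L\log(2U)$, and
$$D\le LW_L\log(4U/L)+L\min\{V\log L,\ 4U^2\}.$$

*Proof.* The first bound is immediate. Concavity gives $\sum_i\log(2w_i)\le L\log(2U/L)$, and with $H_i\le\log L$ this gives the second.

For the third, $W_iH_i=\sum_{j\le i}s_j\log(W_i/s_j)$ is nondecreasing in $i$. Separating the first layer from the others, and bounding a binary entropy by 1, we get
$$W_iH_i\le W_LH_L\le W_L+\sum_{j\ge2}s_j\log(V/s_j).$$
The last sum is at most $V\log L$. Since $\log x\le2\sqrt x$, it is also at most $2\sqrt V\sum_{j\ge2}\sqrt{s_j}$. This is at most $4U^2$, because
$$\sqrt V\le\sum_{j\ge2}\sqrt{s_j}\le\sum_{j\ge2}\frac{w_{j-1}+w_j}{\sqrt2}\le\sqrt2\,U.\qquad\square$$

**Lemma A.2 (Multihomogeneous Bézout theorem [MS87]).** Consider $n$ polynomial equations in $n$ variables, with the variables split into blocks of sizes $n_1,\dots,n_k$. If every equation has degree at most $\Delta_j$ in block $j$, the number of isolated complex solutions is at most $\frac{n!}{n_1!\cdots n_k!}\prod_j\Delta_j^{n_j}$.

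In the next two lemmas, the $n$ variables are split into blocks of sizes $n_1,\dots,n_k$, and $\mu=n!/(n_1!\cdots n_k!)$. All polynomials are real, of degree at most $\Delta$ in each block, where $\Delta\ge1$. With a single block, $\mu=1$ and $\Delta$ bounds the total degree.

**Lemma A.3 (Tight sets).** Let $\theta^1,\dots,\theta^T\in\mathbb R^n$, and let $F_1,\dots,F_T$ be finite sets of polynomials. Suppose that for all $i\ne j$, some $f\in F_i\cap F_j$ has $\operatorname{sgn}f(\theta^i)\ne\operatorname{sgn}f(\theta^j)$. Then there are subsets $J_i\subseteq F_i$ with $|J_i|\le n$ such that no set occurs more than $(8\Delta)^n\mu$ times among $J_1,\dots,J_T$.

*Proof.* Let $F=\bigcup_iF_i$. Choose $\varepsilon>0$ so that every negative value $f(\theta^i)$ with $f\in F$ is at most $-\varepsilon$. For $J\subseteq F$ and $\nu\in\mathbb R^J$, define
$$f_J(\theta)=(f(\theta))_{f\in J},\qquad\Phi_J(\theta,\nu)=\Big(f_J(\theta),\ \theta-\sum_{f\in J}\nu_f\nabla f(\theta)\Big).$$

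Choose a point $\omega\in\mathbb R^n$ and, for each $f\in F$, levels $r_f^0\in(-\varepsilon,-\varepsilon/2)$ and $r_f^1\in(-\varepsilon/2,0)$. For $\sigma\in\{0,1\}^J$, write $r^\sigma=(r_f^{\sigma_f})_{f\in J}$. We require that, for all $J$ and $\sigma$,

- $r^\sigma$ is a regular value of $f_J$, and
- $(r^\sigma,\omega)$ is a regular value of $\Phi_J$.

By Sard's theorem, these requirements exclude only finitely many null sets of choices.

Let $C_i$ be the set defined by one constraint for each $f\in F_i$: the constraint is $f\ge r_f^1$ if $f(\theta^i)\ge0$, and $f\le r_f^0$ otherwise. The set $C_i$ is closed and contains $\theta^i$. The sets $C_i$ are pairwise disjoint, by the hypothesis and because $r_f^0<r_f^1$.

Let $z^i$ be a point of $C_i$ nearest to $\omega$. Let $J_i$ consist of the polynomials whose constraints are tight at $z^i$, so that $f_{J_i}(z^i)=r^\sigma$ for some $\sigma$. By regularity their gradients at $z^i$ are linearly independent, and hence $|J_i|\le n$. Near $z^i$, the manifold $\{f_{J_i}=r^\sigma\}$ lies in $C_i$. The Lagrange multiplier rule therefore gives $\nu$ with
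$$\Phi_{J_i}(z^i,\nu)=(r^\sigma,\omega).$$

Now fix $J$ with $|J|=p\le n$, and fix $\sigma$. Every real solution of $\Phi_J=(r^\sigma,\omega)$ has an invertible Jacobian, so it is isolated over $\mathbb C$. The $n+p$ equations have degree at most $\Delta$ in each block of $\theta$, and at most 1 in $\nu$. By Lemma A.2, there are at most $\binom{n+p}{p}\Delta^n\mu\le(4\Delta)^n\mu$ real solutions. There are at most $2^n$ choices of $\sigma$, and the points $z^i$ are distinct. The claim follows. $\square$

**Lemma A.4 (Warren's bound with blocks).** For $m\ge n$, any list of at most $m$ polynomials has at most $(8e\Delta m/n)^n\mu$ sign vectors on $\mathbb R^n$.

*Proof.* Apply Lemma A.3 with one point for each sign vector and with every $F_i$ equal to the whole list. There are at most $\sum_{p\le n}\binom mp\le(em/n)^n$ possible sets $J_i$. $\square$

Let $D_i$ denote the $i$-th summand of $D$.

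**Lemma A.5 (Two recursions).** Let $i\in[L]$.

(a) If $N\le2W_i$, then $\Pi_i(N)\le2^{6D_i}\,\Pi_{i-1}(N)$.

(b) If $N\ge W_i$, then $\Pi_i(N)\le(8eU^2N/W_i)^{W_i}\,\Pi_i(W_i)$.

*Proof.* Fix inputs $x^1,\dots,x^N$ and a pattern $\pi$. Let $u$ be a neuron in layer $h\le i$. In the computation on $x^j$, replace each ReLU in layers before $h$ by multiplication with the corresponding entry of $\pi$. The preactivation of $u$ then becomes a polynomial $f_{j,u,\pi}$ in the first $W_i$ weights. It has three properties.

1. Its degree is at most 1 in the weights of each layer. So its total degree is at most $i\le U$.
2. It depends on $\pi$ only through the entries for $x^j$ in layers before $h$.
3. It equals the true preactivation at every $\theta$ that produces those entries.

(a) Fix the pattern to depth $i-1$. Its extensions to depth $i$ are sign vectors of at most $2W_iw_i$ fixed polynomials, so there are at most $2^{2W_iw_i}$ of them. We can also apply Lemma A.4, with the layers as blocks and $\Delta=1$. The multinomial theorem gives $\mu\le\prod_{j\le i}(W_i/s_j)^{s_j}=2^{W_iH_i}$. So there are at most $(16ew_i)^{W_i}2^{W_iH_i}$ extensions. Since $\log(16ew_i)\le6\log(2w_i)$, the smaller of the two bounds is at most $2^{6D_i}$.

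(b) For each realized pattern $\pi$ to depth $i$, choose a point $\theta^\pi\in\mathbb R^{W_i}$ realizing it. Let $F_\pi$ be the set of all polynomials $f_{j,u,\pi}$.

If $\pi\ne\pi'$, take an entry $(j,u)$ in the earliest layer where they differ. By properties 2 and 3, $f_{j,u,\pi}=f_{j,u,\pi'}$, and this polynomial has different signs at $\theta^\pi$ and $\theta^{\pi'}$. So Lemma A.3 applies, with one block and $\Delta=U$. It gives sets $J_\pi$, none of which occurs more than $(8U)^{W_i}$ times.

It remains to count the distinct sets $J_\pi$. Each has the form $\{f_{j,u,\pi}:(j,u)\in E\}$ for a set $E$ of at most $W_i$ input–neuron pairs. There are at most $(eNU/W_i)^{W_i}$ choices of $E$. Given $E$, property 2 shows that $J_\pi$ is determined by the restriction of $\pi$ to the inputs occurring in $E$. This restriction is a realized pattern on at most $W_i$ inputs, so it takes at most $\Pi_i(W_i)$ values. Multiplying the three bounds proves (b). $\square$

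For the lower bounds, let $\Lambda(y)\in[0,1]$ be the distance from $y$ to the nearest even integer. For every integer $k\ge1$ we have $\Lambda(k\Lambda(y))=\Lambda(ky)$, and
$$\Lambda(ky)=k\operatorname{ReLU}(y)+2k\sum_{i=1}^{k-1}(-1)^i\operatorname{ReLU}(y-i/k)\qquad(y\in[0,1]).\tag{3}$$

The *code* of a bit string $\xi_1,\dots,\xi_r$ is $v=\sum_h\xi_h4^{-h}\in[0,1/3)$. For each $h\in[r]$ there is $\eta\in[0,1/3)$ with
$$4^hv\equiv\xi_h+\eta\pmod 4,\qquad\text{and hence}\qquad|\Lambda(4^hv)-\xi_h|<1/3.\tag{4}$$

**Lemma A.6 (Storage).** Suppose $d\ge5$ and $w_1,\dots,w_L\ge40$. There exist

- a finite set $\mathcal A$ with $|\mathcal A|=\Omega(W_L)$,
- a finite set $X\subset\mathcal A\times([0,1]\cap\mathbb Q)$ with $|X|=\Omega(D^-)$, and
- inputs $x(a,\tau,\zeta)\in\mathbb R_{\ge0}^d$ for $a\in\mathcal A$ and $\tau,\zeta\in[0,1]$, rational whenever $\tau$ and $\zeta$ are,

with the following property. In each of the two cases below, the hidden weights can be chosen so that three linear functions of the last hidden layer take the values $1$, $\zeta$ and $y(a,\tau)$ on every input $x(a,\tau,\zeta)$.

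(a) Given any $v\in[0,1]^{\mathcal A}$, we can have $y(a,\tau)=\tau v_a$.

(b) Given any $\xi\in\{0,1\}^X$, we can have $y\in[0,1]$, $y(a,0)=0$, and $|y(a,\tau)-\xi_{a,\tau}|<1/3$ on $X$.

*Proof.* Put $q_0=d-4$, and $q_i=\lfloor w_i/8\rfloor\ge5$ for $i\in[L]$. Let
$$\mathcal A=\{(j,r,p):j\in[L],\ r\in[q_{j-1}],\ p\in[q_j]\}.$$
Since $q_{j-1}q_j=\Omega(s_j)$, we have $|\mathcal A|=\Omega(W_L)$. Give the pairs $(j,r)$ distinct positive integer labels $\iota(j,r)$. For $a=(j,r,p)$, define
$$x(a,\tau,\zeta)=(\alpha,\beta,\tau,\zeta,z^0),\qquad\alpha=\iota(j,r),\quad\beta=p.$$
Here $z^0\in\mathbb R^{q_0}$ is $\tau$ times the $r$-th unit vector if $j=1$, and zero otherwise.

We use the three-neuron gadget
$$g(n,z)=\operatorname{ReLU}(n+z)-2\operatorname{ReLU}(n)+\operatorname{ReLU}(n-z).$$
For an integer $n$ and $z\in[0,1]$, it equals $z$ if $n=0$, and $0$ otherwise.

Fix $v\in[0,1]^{\mathcal A}$ and integers $k_i\in[q_i]$, and put $y_0=0$. Layer $i$ uses five neurons to carry the nonnegative numbers $1,\alpha,\beta,\tau,\zeta$. Its other neurons make the following quantities linear functions of the layer:
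$$z^i_{r'}=g(\alpha-\iota(i+1,r'),\tau)\qquad(r'\in[q_i],\ i<L),$$
$$y_i=\Lambda(k_iy_{i-1})+\sum_{p'\in[q_i]}g\Big(\beta-p',\sum_{r'\in[q_{i-1}]}v_{(i,r',p')}z^{i-1}_{r'}\Big).$$
The term $\Lambda(k_iy_{i-1})$ is computed by (3). Every ReLU here is applied to an affine function of the previous layer. The layer needs at most $5+7q_i\le w_i$ neurons.

Consider the input with $a=(j,r,p)$. The vector $z^{i-1}$ is $\tau$ times the $r$-th unit vector if $i=j$, and zero otherwise. So the sum of gadgets in $y_i$ equals $\tau v_a$ if $i=j$, and zero otherwise. By induction all $y_i$ lie in $[0,1]$, with $y_i=0$ for $i<j$, $y_j=\tau v_a$, and
$$y(a,\tau):=y_L=\Lambda(k_{j+1}\cdots k_L\,\tau v_a).$$
Taking all $k_i=1$ proves (a).

For (b), take $k_i=q_i$ and put $P_j=q_{j+1}\cdots q_L$. Let $X$ consist of the pairs $(a,4^h/P_j)$ with $a=(j,r,p)$, $j<L$ and $1\le h\le\lfloor\log_4P_j\rfloor$. Let $v_a$ be the code of the bits that $\xi$ assigns to the pairs with first entry $a$, ordered by $h$. On such a pair, $y=\Lambda(4^hv_a)$, so (4) gives the required accuracy. Finally, $P_j\ge5$ for $j<L$, and so
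$$|X|=\Omega\Big(\sum_{j<L}s_j\sum_{i>j}\log w_i\Big)=\Omega(D^-).\qquad\square$$

## B Proofs of main results

**Proof of Theorem 2.5.** We group the layers into stages within which $W_i$ at most doubles. Set $W_0=0$ and $i_0=L$. While $i_k>0$, let $i_{k+1}$ be the largest index $i\ge0$ with $W_i<W_{i_k}/2$. Write $n_k=W_{i_k}$. Then $\sum_{k\ge1}n_k\le W_L$ and $\sum_{k\ge0}n_k\le2W_L$.

For $i_{k+1}<i\le i_k$ we have $n_k\le2W_i$. Lemma A.5(a) therefore gives
$$\Pi_{i_k}(n_k)\le\Pi_{i_{k+1}}(n_k)\prod_{i_{k+1}<i\le i_k}2^{6D_i}.$$
If $i_{k+1}=0$, the first factor on the right is 1. Otherwise, Lemma A.5(b) and the inequality $x\le2^x$ give
$$\Pi_{i_{k+1}}(n_k)\le(8eU^2)^{n_{k+1}}\,2^{n_k}\,\Pi_{i_{k+1}}(n_{k+1}).$$
Chaining these inequalities yields $\Pi_L(W_L)\le2^{6D}(32eU^2)^{W_L}$. One more application of Lemma A.5(b), with $256e^2<2^{11}$, gives
$$\Pi_L(N)\le2^{6D}(2^{11}U^4N/W_L)^{W_L}.$$
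The function $x\mapsto(C/x)^x$ increases on $(0,C/e]$. Since $W_L\le W\le N$, we may replace $W_L$ by $W$. $\square$

**Proof of Theorem 2.4.** Suppose $t\ge W$ instances are shattered, and fix their thresholds. They give $tQ$ network inputs. We partition $\mathbb R^W$ in four steps, using Lemma A.4 with one block in the last three.

1. Fix the activation pattern on all $tQ$ inputs. By Theorem 2.5, this gives at most $2^{6D}(2^{11}U^4Qt/W)^W$ parts. On each part, every network output is a polynomial in $\theta$ of degree at most $L+1$.

2. For each of the $\ell Qt$ outputs $y$, fix the signs of $y$ and $y-1$. This multiplies the number of parts by at most $(16e(L+1)\ell Qt/W)^W$. Every algorithm parameter is now a polynomial of degree at most $L+1$.

3. Fix the signs of the at most $\Gamma t$ boundary polynomials, evaluated at these parameters. The factor is at most $(8e(L+1)\gamma\Gamma t/W)^W$. Every score is now a polynomial of degree at most $\lambda(L+1)$.

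4. Compare the $t$ scores with their thresholds. The factor is at most $(8e(L+1)(\lambda+1)t/W)^W$.

Let $Z=2^{11}U^4\ell Q\Gamma\gamma(\lambda+1)$. Since $L+1\le2U$, shattering implies $2^t\le2^{6D}(Zt/W)^{4W}$. Using $\log x\le x/8+3$ with $x=t/W$, we get
$$t\le6D+4W\log Z+t/2+12W.$$
That is, $t\le12D+8W\log(8Z)$. This also holds when $t<W$. The second assertion follows from Lemma A.1. $\square$

**Proof of Corollary 2.6.** Under the hypothesis, Lemma A.1 gives $D=O(LW\log(2U/L))$. Also $\log(2U)=\log(2U/L)+\log L\le L\log(2U/L)$. Now apply Theorem 2.4. $\square$

**Proof of Theorem 2.7.** Let $\mathcal P=[0,1]^\ell$ and $E=\max\{\ell,Q,\Gamma,\gamma,\lambda\}$, and take $\mathcal A$ and $X$ from Lemma A.6. We construct shattered families of sizes $|X|$, $|\mathcal A|$ and $|\mathcal A|\lfloor\log_4E\rfloor$, and let $\mathcal I$ be their disjoint union. The largest of the three has the required size, because $\log(2\ell Q\Gamma\gamma(\lambda+1))\le2+5\log E$.

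Let $p$ denote the first coordinate of the parameter returned on an instance's first input. Unused inputs are arbitrary.

For the first family, the instance $(a,\tau)\in X$ has input $x(a,\tau,0)$. For the second, the instance $a\in\mathcal A$ has input $x(a,1,0)$. In both the score is $B\operatorname{sgn}(p-1/2)$. With first network output $y$, they are shattered by parts (b) and (a) of Lemma A.6, respectively.

The third family has an instance $(a,h)$ for each $a\in\mathcal A$ and $1\le h\le\lfloor\log_4E\rfloor$. Its first input is $x(a,1,0)$. Write $k=4^h\le E$. Given target labels $\xi_{a,h}$, let $v_a$ be the code of $(\xi_{a,h})_h$. We store numbers by Lemma A.6(a), and define the score according to a quantity that attains $E$.

- **$E=\Gamma$.** The score is $B$ times the parity of the number of $i\in[k]$ with $p\ge(2i-1)/(2k)$. This uses $k\le\Gamma$ linear boundaries. Arrange that $p=v_a$. The number in question is then the integer nearest to $kv_a$, and its parity is $\xi_{a,h}$ by (4).

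- **$E=\gamma$.** The score is $B\operatorname{sgn}(-C_k(2p-1))$, where $C_k$ is the Chebyshev polynomial of degree $k$. Arrange that $p=(1+\cos\pi v_a)/2$. Then $C_k(2p-1)=\cos(\pi kv_a)$. By (4), this is positive if $\xi_{a,h}=0$ and negative otherwise.

- **$E=\lambda$.** Use the same $p$ as in the previous case, with the polynomial score $B(1-C_k(2p-1))/2\in[0,B]$.

- **$E=Q$.** Use the inputs $x(a,1,i/k)$ for $0\le i<k$, store $v_a$, and let the first network output be $y-\zeta$. The first coordinates of the returned parameters are $\operatorname{ReLU}(v_a-i/k)$. By (3), a linear function $G$ of them, depending only on $k$, equals $\Lambda(kv_a)$. The score is $B\operatorname{sgn}(G-1/2)$.

- **$E=\ell$.** Let $k^*=4^{\lfloor\log_4\ell\rfloor}$. Store $v_a$, and let the first $k^*$ network outputs be $y-i/k^*$ for $0\le i<k^*$. Since $k$ divides $k^*$, the parameters include $\operatorname{ReLU}(v_a-i/k)$ for all $0\le i<k$. Define the score as in the previous case.

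In every case the score has the required type and is defined independently of the labels. For the chosen weights it is at least $B/2$ exactly when $\xi_{a,h}=1$. So the third family is shattered.

If $\lambda=0$, all scores lie in $\{0,B\}$, so each $\theta$ defines a binary classifier $h_\theta$ on $\mathcal I$, namely its score divided by $B$. Replace each instance $I$ by two copies $(I,0)$ and $(I,1)$ with the same inputs and with scores $S$ and $B-S$. This preserves the type. The score of $\theta$ on $(I,b)$ is $B$ if $h_\theta(I)\ne b$, and $0$ otherwise. Minimizing the expected score to accuracy $\epsilon$ is therefore agnostic learning of $\{h_\theta\}$ to accuracy $\epsilon/B$. The lower bound quoted in Section 2.1.1 completes the proof. $\square$

**Proof of Corollary 2.8.** Since $\ell\le d$, we have $W\le2W_L$. Put $s=(w+1)w$. As $L\ge3$,
$$D^-=\Big((L-1)s_1+\binom{L-1}{2}s\Big)\log w=\Omega(LW\log w).$$

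Next we show that $D=O(LW\log w)$ in each case of (2), using Lemma A.1.

- If $d\ge wL\log L$, then $V\log L\le2dw\le2W$, and the third bound applies.
- If $w\ge L^c$, then $\log(2U)=O(\log w)$, and the second bound applies.
- If $w\le1/c$, the first bound applies.

Also $W\log(2U)=O(LW\log w)$. Theorems 2.4 and 2.7 therefore match, and Section 2.1.1 gives the upper bound on the sample complexity.

Without (2), we still have $D\le LW\log(2w)+LW\log L$. If $Q\Gamma\ge L^L$, the last term is at most $W\log(Q\Gamma)$. $\square$

**Proof of Proposition 3.1.** For the upper bound we follow [BPSV21]. Let $g$ be $b$ or a column of $A$. Then $\lfloor u^{\mathsf T}g\rfloor$ is determined by the signs of $u^{\mathsf T}g-k$ for the integers $k$ with $|k|\le\|g\|_1$. There are at most $4M+n+1\le6M$ such affine functions in all. So the problem has type $(1,6M,1,0)$. Since $\ell=m\le M$, both upper bounds follow from Theorem 2.4 and Corollary 2.8.

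For the lower bound, let $d'=m(n-1)$, so that $d'\ge\max\{5,d/5\}$. Apply Lemma A.6 to the architecture with input dimension $d'$. This changes each $W_i$ by at most a factor of 5. Hence $|\mathcal A|=\Omega(W)$ and $|X|=\Omega(LW\log w)$.

For an integer $k$ with $2\le k\le M-1$ and a rational $x\in\mathbb R_{\ge0}^{d'}$, define the ILP $I(k,x)$ by
$$A_{11}=k,\quad b_1=k+1,\quad A_{i1}=b_i=0\ \ (i\ge2),\quad\mathbf c=(1,-1,\dots,-1).$$
The other $d'$ entries of $A$ are the coordinates of $\varepsilon x$. We use finitely many $x$, and fix a rational $\varepsilon>0$ with $\|\varepsilon x\|_1\le1$ for all of them. Then $I(k,x)\in\mathcal I$. The first layer can rescale these $d'$ coordinates and ignore the rest, so the network can act on $I(k,x)$ as the network of Lemma A.6 acts on $x$.

Suppose $u_1\in[1/2,1]$. The cut has coefficient $\alpha=\lfloor ku_1\rfloor\in[1,k]$ on $z_1$, and right-hand side $\beta=\lfloor(k+1)u_1\rfloor\in\{\alpha,\alpha+1\}$. The variables $z_2,\dots,z_n$ have nonnegative coefficients in $A$ and in the cut, and negative objective coefficients. So they vanish at each LP optimum below. There are two cases.

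- If $\beta=\alpha$, the root optimum has $z_1=1$, and the tree has one node.
- If $\beta=\alpha+1$, the root optimum has $z_1=1+1/k$. The branch $z_1\le1$ has an integral optimum, and the branch $z_1\ge2$ is infeasible. The tree has three nodes.

First consider the instances $I(2,x(a,\tau,0))$ for $(a,\tau)\in X$. Use Lemma A.6(b) with $u_1=1/2+y/3$. Label 0 gives $u_1\in[1/2,11/18]$, so $\alpha=\beta=1$. Label 1 gives $u_1\in[13/18,5/6]$, so $\alpha=1$ and $\beta=2$. These $\Omega(LW\log w)$ instances are shattered.

Now consider the instances $I(4^h,x(a,1,0))$ for $a\in\mathcal A$ and $1\le h\le\lfloor\log_4(M-1)\rfloor$. Let $v_a$ be the code of the target labels $(\xi_{a,h})_h$. Use Lemma A.6(a) with $u_1=(1+v_a)/2\in[1/2,2/3)$. By (4), the fractional part of $4^hu_1$ is $(\xi_{a,h}+\eta)/2$ with $\eta\in[0,1/3)$. Adding $u_1$ to it gives less than $5/6$ if $\xi_{a,h}=0$, and at least 1 otherwise. Thus $\beta-\alpha=\xi_{a,h}$, and these $\Omega(W\log M)$ instances are shattered. The larger of the two families gives the bound. $\square$

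**Proof of Proposition 3.2.** Let $R=\prod_k\rho_k^K$, and order the $K\kappa$ pairs (round, type) chronologically. Fix an instance, and consider all possible sequences of actions. At the $j$-th pair, the number of combinations of a history and an available action is at most the product of the first $j$ bounds $\rho_k$. Each bound is at least 2, so these products sum to at most $2R$. Thus one instance gives rise to at most $2R$ network inputs. Its run is determined by the signs of at most $4R^2$ differences, each between two outputs of the same network.

Suppose $t\ge\sum_kW^{(k)}$ instances are shattered. For network $k$, first fix the activation pattern on its at most $2Rt$ inputs, using Theorem 2.5. Then fix the signs of the differences, using Lemma A.4 with degree $L^{(k)}+1$. With $Z_k=2^{12}(U^{(k)})^4R^2$, the number of outcomes is at most
$$2^{6D^{(k)}}\big(Z_kt/W^{(k)}\big)^{2W^{(k)}}.$$
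The product of these numbers over $k$ is at least $2^t$. Take logarithms, and apply $\log x\le x/(4\kappa)+\log(4\kappa)$ to each $x=t/W^{(k)}$. This gives
$$t\le12\sum_kD^{(k)}+4\sum_kW^{(k)}\log(4\kappa Z_k).$$
Since $\kappa\le R$, the upper bound follows. For one regular network it is $O(LW\log w+WK\log\rho)$, by the proof of Corollary 2.8.

For the lower bound, use Lemma A.6 with network output $y-\zeta$. We again build two families of instances.

For each $(a,\tau)\in X$, create an instance with a single decision between two actions. Their features are $x(a,\tau,1/2)$ and $x(a,0,0)$, and their costs are 1 and 0. The network scores them $y(a,\tau)-1/2$ and $0$. By Lemma A.6(b), these $\Omega(LW\log w)$ instances are shattered.

For each $a\in\mathcal A$ and $1\le h\le\lfloor K\log\rho\rfloor$, create an instance whose state is an interval, initially $[0,1]$. Each of its $K$ decisions replaces the interval by one of its $\rho$ equal subintervals. The subinterval with midpoint $\tau$ has features $x(a,\tau,\tau^2/2)$. If the final interval is $[j\rho^{-K},(j+1)\rho^{-K}]$, the cost is the $h$-th least significant binary digit of $j$.

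With the weights of Lemma A.6(a), the network score of a subinterval is
$$\tau v_a-\tau^2/2=\big(v_a^2-(v_a-\tau)^2\big)/2.$$
So the policy picks the midpoint nearest to $v_a$. Given target labels, let $j_a<\rho^K$ be the integer whose binary digits are the labels for $a$, and store $v_a=(j_a+1/2)\rho^{-K}$. This number is never an endpoint of a subinterval. Hence the policy always picks the subinterval containing it, and ends with $j=j_a$. These $\Omega(WK\log\rho)$ instances are shattered, and the larger of the two families gives the bound. $\square$
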